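\documentclass[12pt]{article}

\usepackage[a4paper,margin=30mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{scheme}[theorem]{Scheme}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\tp}{^{\mathsf{T}}}
\newcommand{\ham}{\mathcal{H}}
\newcommand{\dg}{\overline{\nabla}\ham}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\Qb}{\mathbf{Q}}
\newcommand{\Sbb}{\mathbf{S}}
\newcommand{\Rb}{\mathbf{R}}
\newcommand{\fb}{\overline{f}}
\newcommand{\gb}{\overline{g}}
\newcommand{\hb}{\overline{h}}
\newcommand{\kb}{\overline{k}}
\newcommand{\lb}{\overline{\ell}}
\newcommand{\Wb}{\overline{W}}
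\newcommand{\ub}{\overline{u}}
\newcommand{\tmax}{\tau_{\max}}

\title{A short proof of the local well-posedness and order theorem for a QSR-dissipative discrete gradient scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Dissipativity with respect to a quadratic supply rate (QSR-dissipativity) is easily lost when a nonlinear system is discretized in time.
Karsai and Schulze constructed discrete gradient schemes that retain it for a special class of systems.
Their main theorem states that schemes built from symmetric $C^2$ approximations are locally well-posed and second-order accurate away from the critical points of the storage function.
We give a shorter, self-contained proof, in which one inequality for a single time step yields both the local and the global error bound.
The approximations need only have locally Lipschitz first derivatives, so the proof also covers the Gonzalez discrete gradient of a $C^3$ storage function.
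Each step is unique near the current state, and an example shows that global uniqueness can fail.
\end{abstract}

{\small
\noindent\textbf{Keywords:} dissipative systems, discrete gradients, symmetric schemes, error analysis

\noindent\textbf{AMS subject classifications:} 37M15, 65L20, 65P10, 93C10
\par}

\section{Introduction}

Many physical models obey a power balance: their stored energy grows no faster than energy is supplied to them~\cite{willems72}.
A numerical solution need not obey such a law, however accurate each of its steps may be.
Discrete gradient methods~\cite{gonzalez96,mclachlan99} enforce the balance through an exact discrete chain rule.
These methods are implicit, so their analysis has to show that the steps can be solved and that the result approximates the true trajectory.

This paper concerns the discrete gradient scheme of Karsai and Schulze~\cite{karsai26} for QSR-dissipative systems.
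For symmetric $C^2$ approximations, and away from the critical points of the storage function, they prove local well-posedness and second-order accuracy~\cite[Theorem~8]{karsai26}.
Theirs is the only proof of this theorem known to us.
It constructs a $C^2$ one-step map by the implicit function theorem and shows that this map is reversible.
It then differentiates the reversibility identity to match Taylor coefficients with the exact flow, adapting~\cite[Theorem~II.3.2]{hairer06}.
The passage to the global error is left to a standard stability argument.

For other discrete gradient schemes, a second route is in use.
One shows that symmetric two-point approximations agree with midpoint values up to second order, and then argues as for the midpoint rule, see~\cite[Lemma~2.4 and Theorem~4.3(iii)]{celledoni26} and cf.~\cite[Section~4]{ehrhardt26}.
Our proof needs neither derivatives of the one-step map nor a comparison with the midpoint rule.

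The individual tools we use are known.
Discrete gradient steps are solved by contraction in~\cite[Theorem~2.1]{norton14} and~\cite[Theorem~5.3]{ehrhardt26}.
Inserting the exact solution into an implicit scheme and solving for the new error is the textbook treatment of the trapezoidal rule~\cite[Chapter~1]{iserles09}.
Symmetry is used to remove a first-order Taylor term in~\cite[Lemma~2.4]{celledoni26} and, for discrete gradients with Lipschitz derivatives, in~\cite[Lemma~4.5]{ehrhardt26}.

We contribute the following.
\begin{itemize}
\item We give a short proof of~\cite[Theorem~8]{karsai26}, including the stability argument, cf.~Theorem~\ref{thm:main}.
The idea is to evaluate the right-hand side of the scheme at two points of one exact trajectory.
This gives a symmetric function $K$ of two time variables.
The exact increment is $\int_0^\tau K(\theta,\theta)\,\mathrm{d}\theta$, the scheme replaces it by $\tau K(0,\tau)$, and the two agree whenever $K$ is symmetric and affine.
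A single first-order Taylor expansion therefore gives the order.
\item The same proof works for symmetric approximations with locally Lipschitz derivatives, still away from critical points.
This admits the Gonzalez discrete gradient of a $C^3$ storage function.
That discrete gradient is used in the experiments of~\cite{karsai26}, but it need not satisfy the $C^2$ hypothesis made there, cf.~Example~\ref{ex:pendulum}.
\item We show that the unique solvability asserted in~\cite[Theorem~8]{karsai26} has to be read as uniqueness near the current state, cf.~Example~\ref{ex:two}.
\end{itemize}

Section~\ref{sec:setting} describes the class of systems.
Section~\ref{sec:time} recalls the scheme and contains the theorem with its complete proof.
The two examples follow in Section~\ref{sec:examples}.
Appendix~\ref{app:gonzalez} establishes the regularity of the Gonzalez discrete gradient and is not needed for the theorem.

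\paragraph{Notation}
We write $\norm{\cdot}$ for the Euclidean norm and $\mathcal{P}_{v^\perp}=I-vv\tp/\norm{v}^2$ for $v\neq0$.
A function is $C^{1,1}$ if it is differentiable with locally Lipschitz derivative.
In particular, $C^2$ functions are $C^{1,1}$.
For a function of two arguments, $\partial_1$ and $\partial_2$ are the derivatives with respect to these arguments, measured in the operator norm, and Lipschitz constants refer to the sum of the distances in the two arguments.
Such a function is \emph{symmetric} if exchanging the arguments leaves it unchanged.

\section{Problem setting}\label{sec:setting}

\subsection{Dynamical systems}

The setting is that of~\cite{karsai26}.
A state $z\in\RR^n$, a continuous input $u\colon\RR\to\RR^m$, and an output $y\in\RR^m$ are related by
\begin{equation}\label{eq:system}
\dot z=f(z)+g(z)u,\qquad y=h(z)+k(z)u,
\end{equation}
where $f,g,h,k$ are continuous on $\RR^n$ with values in $\RR^n$, $\RR^{n,m}$, $\RR^m$, $\RR^{m,m}$, respectively.
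By a solution we mean a continuously differentiable one.

\subsection{Dissipativity}

Let $\Qb,\Sbb,\Rb\in\RR^{m,m}$ with $\Qb=\Qb\tp$ and $\Rb=\Rb\tp$.
The system is \emph{QSR-dissipative} with differentiable \emph{storage function} $\ham\geq0$ if its solutions satisfy
\[
\frac{\mathrm{d}}{\mathrm{d}t}\ham(z)\leq y\tp\Qb y+2y\tp\Sbb u+u\tp\Rb u .
\]
Hill and Moylan~\cite{hill75} expressed this property through the identities~\eqref{eq:hm1}--\eqref{eq:hm3} below.
We assume these identities directly.
The following is contained in~\cite[Assumption~6]{karsai26}.

\begin{assumption}\label{as:qsr}
There are $\ham\in C^1(\RR^n,\RR)$, $\ell\colon\RR^n\to\RR^p$, and $W\colon\RR^n\to\RR^{p,m}$ such that, at every point of $\RR^n$, the matrix $\Qb k+\Sbb$ is invertible and
\begin{subequations}
\begin{align}
\nabla\ham\tp f&=h\tp\Qb h-\norm{\ell}^2,\label{eq:hm1}\\
\tfrac12\nabla\ham\tp g&=h\tp(\Qb k+\Sbb)-\ell\tp W,\label{eq:hm2}\\
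W\tp W&=\Rb+k\tp\Sbb+\Sbb\tp k+k\tp\Qb k.\label{eq:hm3}
\end{align}
\end{subequations}
\end{assumption}

We denote the open set of noncritical points by $\Zc:=\{z\in\RR^n\mid\nabla\ham(z)\neq0\}$.

\section{Time discretization}\label{sec:time}

We consider arbitrary grids $0=t_0<\dots<t_q=T$ and set $\tau_i:=t_{i+1}-t_i$ and $\tmax:=\max_i\tau_i$.

\subsection{Discrete gradients}

A \emph{discrete gradient} of $\ham$ is a continuous map $\dg\colon\RR^n\times\RR^n\to\RR^n$ with
\[
\dg(z,w)\tp(w-z)=\ham(w)-\ham(z),\qquad\dg(z,z)=\nabla\ham(z).
\]
An example is due to Gonzalez~\cite{gonzalez96}.
With $\mu=\frac12(z+w)$ and $d=w-z\neq0$, it is
\begin{equation}\label{eq:gonzalez}
\dg(z,w)=\nabla\ham(\mu)+\frac{\rho(\mu,d)}{\norm{d}^2}\,d,
\end{equation}
where $\rho(\mu,d):=\ham(\mu+\tfrac d2)-\ham(\mu-\tfrac d2)-\nabla\ham(\mu)\tp d$.

\subsection{Discretization scheme}

\begin{scheme}[{Karsai and Schulze~\cite[Scheme~7]{karsai26}}]\label{scheme}
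Under Assumption~\ref{as:qsr}, choose a discrete gradient $\dg$ and continuous functions $\fb,\gb,\kb,\lb,\Wb$ of $(z,w)\in\RR^n\times\RR^n$ that reduce to $f,g,k,\ell,W$ for $w=z$.
Require that $\Qb\kb+\Sbb$ is invertible everywhere and that~\eqref{eq:hm3} holds with $\kb,\Wb$ in place of $k,W$.
Choose also a continuous $\ub\colon\RR\times\RR\to\RR^m$ with $\ub(t;0)=u(t)$.
Put
\[
\hb:=(\Qb\kb+\Sbb)^{-\mathsf{T}}\big(\tfrac12\gb\tp\dg+\Wb\tp\lb\big),
\qquad
G:=\frac{\hb\tp\Qb\hb-\norm{\lb}^2}{\norm{\dg}^2}\,\dg+\mathcal{P}_{\dg^\perp}\fb,
\]
where $G$ is defined wherever $\dg\neq0$.
A step of size $\tau\in\RR$ from $(z,t)$ is a solution $w$ of
\begin{equation}\label{eq:step}
w=z+\tau\big(G(z,w)+\gb(z,w)\,\ub(t;\tau)\big),\qquad\dg(z,w)\neq0 .
\end{equation}
The iterate $z_{i+1}$ is obtained by a step of size $\tau_i$ from $(z_i,t_i)$.
\end{scheme}

The scheme is designed so that all its solutions satisfy a discrete power balance~\cite[Proposition~9]{karsai26}.
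That algebraic fact plays no role below.

\subsection{Well-posedness and order}

Equation~\eqref{eq:step} may have several solutions even for arbitrarily small $\tau$, cf.~Example~\ref{ex:two}.
If exactly one of them is closest to $z$, we denote it by $\Psi(z,t;\tau)$ and call $\Psi$ the \emph{one-step map}.

\begin{theorem}[well-posedness and order]\label{thm:main}
Consider Scheme~\ref{scheme} under Assumption~\ref{as:qsr}.
Suppose that $\fb,\gb,\kb,\lb,\Wb,\dg$ are symmetric and $C^{1,1}$, and that $\ub$ is $C^{1,1}$ with $\ub(t;\tau)=\ub(t+\tau;-\tau)$ for all $t,\tau\in\RR$.
\begin{enumerate}[(i)]
\item \emph{Local well-posedness and second-order consistency.}
For every compact set $\Gamma\subset\Zc\times\RR$ there are $r,\delta,C>0$ such that, for $(z,t)\in\Gamma$ and $|\tau|\leq\delta$, equation~\eqref{eq:step} has exactly one solution $w$ with $\norm{w-z}\leq r$.
This solution is $\Psi(z,t;\tau)$, and
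\[
\norm{\Psi(z,t;\tau)-\zeta(t+\tau)}\leq C|\tau|^3,
\]
where $\zeta$ is the solution of~\eqref{eq:system} with $\zeta(t)=z$.
\item \emph{Second-order accuracy.}
Let $z\colon[0,T]\to\Zc$ solve~\eqref{eq:system}.
Then there are $\tau_*,C_*>0$ such that, on every grid with $\tmax\leq\tau_*$, the iterates $z_0=z(0)$, $z_{i+1}=\Psi(z_i,t_i;\tau_i)$ exist and satisfy
\[
\max_{i=0,\dots,q}\norm{z_i-z(t_i)}\leq C_*\tmax^2 .
\]
\end{enumerate}
\end{theorem}

Besides calculus, we use two classical facts about a closed ball of radius $r$ in a finite-dimensional normed space.
A contraction of the ball into itself has exactly one fixed point (Banach).
A Lipschitz vector field on the ball with norm at most $L$ has a unique integral curve starting at the center, which exists and stays in the ball for times in $[-r/L,r/L]$ (Picard--Lindel\"of).

\begin{proof}
We rewrite the scheme in autonomous form, solve one step, estimate its error, and iterate the estimate.

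\paragraph{Autonomous form}
Write $a=(z,t)$ and $b=(w,t')$.
We equip $\RR^{n+1}$ with the norm $|a|:=\max\{\norm{z},|t|\}$ and denote its closed balls by $B_r(a)$.
On the open set $\Omega:=\{(a,b)\mid\dg(z,w)\neq0\}$, define
\[
V(a,b):=\big(G(z,w)+\gb(z,w)\,\ub(t;t'-t),\ 1\big).
\]
Then~\eqref{eq:step}, together with $t'=t+\tau$, reads
\begin{equation}\label{eq:auto}
b=a+\tau V(a,b).
\end{equation}
The map $V$ is a rational expression, with nonvanishing denominators, in symmetric $C^{1,1}$ functions of $(a,b)$; note that $\ub(t;t'-t)=\ub(t';t-t')$.
Hence $V$ is symmetric and $C^{1,1}$.
For $z\in\Zc$, identity~\eqref{eq:hm2} gives $\hb(z,z)=h(z)$, and then~\eqref{eq:hm1} gives $G(z,z)=f(z)$.
Thus, on $\Zc\times\RR$, the differential equation in~\eqref{eq:system} is $\dot x=V(x,x)$ for $x=(z,t)$.

\paragraph{Local well-posedness}
Given $\Gamma$, choose $r>0$ so that the compact set $\bigcup_{c\in\Gamma}B_{2r}(c)\times B_{2r}(c)$ lies in $\Omega$.
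Let $L\geq1$ bound the norms and the Lipschitz constants of $V$, $\partial_1V$, $\partial_2V$ on this set, and put $\delta:=\min\{r,\frac12\}/L$.
Consider any
\begin{equation}\label{eq:range}
c\in\Gamma,\qquad a=(z,t)\in B_r(c),\qquad|\tau|\leq\delta .
\end{equation}
The map $b\mapsto a+\tau V(a,b)$ sends $B_r(a)$ into itself and has Lipschitz constant at most~$\frac12$.
So~\eqref{eq:auto} has exactly one solution $b\in B_r(a)$.
As $|\tau|\leq r$, this says that~\eqref{eq:step} has exactly one solution with $\norm{w-z}\leq r$, and therefore $b=(\Psi(z,t;\tau),t+\tau)$.

\paragraph{Error of one step}
Let $x\colon[-\delta,\delta]\to B_r(c)$ solve $\dot x=V(x,x)$ with $x(0)=c$, and set
\[
K(\alpha,\beta):=V\big(x(\alpha),x(\beta)\big).
\]
Since $|\dot x|\leq L$ and $\dot x$ is $2L^2$-Lipschitz, the chain rule shows that $\partial_1K$ and $\partial_2K$ are $3L^3$-Lipschitz.
By symmetry they take the same value $\kappa$ at the origin, so Taylor's formula gives
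\[
|K(\alpha,\beta)-K(0,0)-(\alpha+\beta)\kappa|\leq\tfrac32L^3(|\alpha|+|\beta|)^2 .
\]
For $\theta$ between $0$ and $\tau$, the difference $K(\theta,\theta)-K(0,\tau)$ is therefore within $12L^3\tau^2$ of $(2\theta-\tau)\kappa$.
The latter has integral zero from $0$ to $\tau$.
Since $K(\theta,\theta)=\dot x(\theta)$, we obtain
\[
|x(\tau)-c-\tau V(c,x(\tau))|
=\Big|\int_0^\tau\big(K(\theta,\theta)-K(0,\tau)\big)\,\mathrm{d}\theta\Big|
\leq12L^3|\tau|^3 .
\]
Comparison with~\eqref{eq:auto} yields
\[
|b-x(\tau)|\leq|a-c|+L|\tau|\big(|a-c|+|b-x(\tau)|\big)+12L^3|\tau|^3 .
\]
Because $L|\tau|\leq\frac12$, it follows with $C:=24L^3$ that
\begin{equation}\label{eq:key}
|b-x(\tau)|\leq(1+4L|\tau|)\,|a-c|+C|\tau|^3 .
\end{equation}
The choice $a=c$ completes the proof of~(i).

\paragraph{Global error}
Take $\Gamma=\{(z(t),t)\mid t\in[0,T]\}$, put $C_*:=CTe^{4LT}$, and choose $\tau_*\in(0,\delta]$ with $C_*\tau_*^2\leq r$.
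For $\tmax\leq\tau_*$, we show by induction that $z_i$ exists and
\begin{equation}\label{eq:induction}
\norm{z_i-z(t_i)}\leq C\tmax^2\,t_i\,e^{4Lt_i}.
\end{equation}
This is clear for $i=0$.
If it holds for some $i<q$, then $c=(z(t_i),t_i)$, $a=(z_i,t_i)$, and $\tau=\tau_i$ satisfy~\eqref{eq:range}, so $z_{i+1}$ exists.
By uniqueness of integral curves, $x(\tau_i)=(z(t_{i+1}),t_{i+1})$, and~\eqref{eq:key} gives
\[
\norm{z_{i+1}-z(t_{i+1})}
\leq e^{4L\tau_i}\,C\tmax^2\,t_i\,e^{4Lt_i}+C\tmax^2\,\tau_i
\leq C\tmax^2\,t_{i+1}\,e^{4Lt_{i+1}} .
\]
This proves~\eqref{eq:induction} and hence~(ii).
\end{proof}

Two comments relate this result to the original one.
First, Theorem~\ref{thm:main} contains~\cite[Theorem~8]{karsai26}.
That theorem makes the same symmetry assumptions, takes the approximations and $f,g,k,\ell,W,u$ to be $C^2$, and, for the accuracy statement, takes $z\in C^3([0,T],\Zc)$.
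Part~(i) gives local well-posedness and second-order consistency as in~\cite[Definitions~A.1 and~A.2]{karsai26}, for steps of either sign.
Part~(ii) gives second-order accuracy as in~\cite[Definition~A.3]{karsai26}.
Uniqueness is meant near the current state, which is also what the implicit function theorem provides in~\cite{karsai26}.
The branch constructed there tends to $z$ as $\tau\to0$, so by~(i) it coincides with $\Psi$ for small steps.

Second, the proof is short because symmetry is applied to the explicit function~$V$ instead of the implicitly defined map~$\Psi$.
The differentiability of $\Psi$, its reversibility, and the order lemma for symmetric methods~\cite[Lemma~A.5]{karsai26} all become unnecessary.
There is also no separate Lipschitz estimate for $\Psi$, as required in~\cite[Remark~A.4]{karsai26}.
Inequality~\eqref{eq:key} expresses consistency and stability at once, and the induction that bounds the error also keeps the iterates in the region where the next step exists.

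\section{Examples}\label{sec:examples}

We begin by showing that uniqueness cannot be global, even for polynomial data.

\begin{example}[two solutions for every small nonzero step]\label{ex:two}
Let $n=m=p=1$ and
\[
\dot z=-z^3+u,\qquad y=z .
\]
Solutions are unique and exist for all positive times, since $z\dot z\leq zu$.
The system is dissipative and satisfies Assumption~\ref{as:qsr} with $\ham(z)=\frac12z^2$, $\Qb=\Rb=0$, $\Sbb=\frac12$, $\ell(z)=z^2$, and $k=W=0$.
Take $u=0$ and
\[
\dg=\tfrac12(z+w),\quad\fb=-\tfrac12(z^3+w^3),\quad\lb=zw,\quad\gb=1,\quad\kb=\Wb=\ub=0 .
\]
These choices meet the hypotheses of Theorem~\ref{thm:main} and of~\cite[Theorem~8]{karsai26}.
The projection in $G$ vanishes for $n=1$, so~\eqref{eq:step} becomes
\[
w^2-z^2=-2\tau z^2w^2,\qquad w\neq-z .
\]
For $z\neq0$ and $0<|\tau|<1/(2z^2)$, there are two solutions,
\[
w_\pm=\pm\frac{z}{\sqrt{1+2\tau z^2}} .
\]
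Here $w_+=\Psi(z,t;\tau)$ reproduces the exact flow, whereas $w_-\to-z$ as $\tau\to0$.
Both the uniqueness and the accuracy statement must therefore refer to the solution near the current state.
\end{example}

The weaker regularity assumption matters already for the first test problem in~\cite{karsai26}.
That the Gonzalez discrete gradient generally fails to be $C^2$ on the diagonal was noted by Eidnes~\cite[Section~2.1]{eidnes22}.

\begin{example}[pendulum]\label{ex:pendulum}
The pendulum in~\cite[Example~10]{karsai26} has the state $z=(\varphi,\omega)$ and the storage function $\ham(z)=g_0(1-\cos\varphi)+\frac12\omega^2$, where $g_0>0$.
Its coefficients and its input are smooth.
It is discretized there with midpoint approximations, $\ub(t;\tau)=\frac12(u(t)+u(t+\tau))$, and the discrete gradient~\eqref{eq:gonzalez}.
We have $\rho(\mu,d)=g_0\sin(\mu_1)\,(2\sin(d_1/2)-d_1)$, so the first component of $\dg$ is
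\[
g_0\sin(\mu_1)\Big(1-\frac1{24}\,\frac{d_1^4}{d_1^2+d_2^2}\Big)+O(\norm{d}^4).
\]
The quotient $d_1^4/(d_1^2+d_2^2)$ is homogeneous of degree two but is not a quadratic form.
Hence $\dg$ has no second-order Taylor expansion at $d=0$ if $\sin\mu_1\neq0$, and the $C^2$ hypothesis of~\cite[Theorem~8]{karsai26} fails.
By Lemma~\ref{lem:gonzalez}, Theorem~\ref{thm:main} does apply.
It gives second-order accuracy on every interval $[0,T]$ on which $\nabla\ham(z(t))$ does not vanish.
\end{example}

\section{Concluding remarks}

For symmetric $C^{1,1}$ approximations and away from critical points of the storage function, local well-posedness and second-order accuracy of the Karsai--Schulze scheme follow from a contraction argument, one Taylor expansion, and an induction.
The dissipative structure enters only through the identity $G(z,z)=f(z)$.
The constants may deteriorate as the trajectory approaches a critical point of $\ham$, and, as in~\cite{karsai26}, trajectories through such points are not covered.
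For methods preserving a first integral, Norton and Quispel~\cite{norton14} obtained bounds that are uniform near nondegenerate critical points.
It would be useful to know when similar bounds hold in the presence of inputs.

\appendix

\section{Regularity of the Gonzalez discrete gradient}\label{app:gonzalez}

\begin{lemma}\label{lem:gonzalez}
If $\ham\in C^3(\RR^n,\RR)$, then the discrete gradient~\eqref{eq:gonzalez} is symmetric and $C^{1,1}$.
\end{lemma}

\begin{proof}
Let $E(\mu,d):=\rho(\mu,d)\,d/\norm{d}^2$ for $d\neq0$ and $E(\mu,0):=0$.
Since $\rho$ is odd in $d$, the function $E$ is even in $d$, which gives the symmetry.
As $\nabla\ham$ is $C^2$, it remains to show that $E$ is $C^{1,1}$.

We work on an arbitrary ball centered at the origin of the $(\mu,d)$-space and write $D$ for the derivative in $(\mu,d)$.
The function $\rho$ is $C^2$, and both $\rho$ and $D\rho$ vanish for $d=0$.
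With $A:=\nabla^2\ham$ and $A_\pm:=A(\mu\pm\frac d2)$, its second derivatives are
\begin{gather*}
\partial_\mu^2\rho=A_+-A_--A'(\mu)[d],\qquad
\partial_d^2\rho=\tfrac14(A_+-A_-),\\
\partial_\mu\partial_d\rho=\tfrac12(A_++A_-)-A(\mu).
\end{gather*}
All three are $O(\norm{d})$ uniformly on the ball, because $A$ is $C^1$.
Integrating from $(\mu,0)$ to $(\mu,d)$ gives $D^j\rho=O(\norm{d}^{3-j})$ for $j=0,1,2$.
The $j$-th derivative of $d/\norm{d}^2$ is $O(\norm{d}^{-1-j})$ by homogeneity, so the product rule yields
\[
D^jE=O(\norm{d}^{2-j})\qquad\text{for }d\neq0,\quad j=0,1,2 .
\]
The case $j=0$ shows that $DE$ exists and vanishes on $\{d=0\}$, and the case $j=1$ shows that $DE$ is continuous.
A line segment in the ball either lies in $\{d=0\}$, where $DE=0$, or meets this subspace in at most one point.
The case $j=2$ therefore gives a common Lipschitz constant for $DE$ along all such segments.
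\end{proof}

\end{document}
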